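# When lower bounds accelerate centre-free resource allocation: random active sets on vertex-transitive networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the centre-free protocol of Obando, Quijano and Rakoto-Ravalontsalama, agents held at their lower bounds (passive agents) relay information between the remaining (active) agents. We ask how this affects the speed of the protocol. We consider strongly convex costs with Lipschitz derivatives, on a connected vertex-transitive graph or a rectangular grid with $n$ nodes, bounded degree and algebraic connectivity $\lambda$. If the active agents form a uniformly random set of size $pn\ge C\log n$, we prove that, with high probability, the settling time equals $p/\lambda+1/p$ up to a polylogarithmic factor in $n$. Without passive agents it has order $1/\lambda$. Hence, at suitable densities and up to logarithms, the constraints alone produce the square-root acceleration usually obtained by tuning a momentum gain. The main step is a bound on the number of Laplacian eigenvalues of a vertex-transitive graph in a short interval.

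## 1. Introduction

Centre-free algorithms share a resource among networked agents by moving it towards neighbours with lower marginal cost (Xiao & Boyd, 2006). Their time constant has order $1/\lambda$, where $\lambda$ is the algebraic connectivity of the network. Obando, Quijano, and Rakoto-Ravalontsalama (2017) extended these algorithms to problems with lower bounds. In their method, an agent whose bound is binding becomes passive and runs an integrator, through which the active agents still reach agreement. They proved asymptotic convergence, without a rate.

One might expect such relays to slow the protocol down. However, a passive agent behaves like a mass and an active agent like a damper, so passive regions carry waves, which can outrun diffusion. The dampers are placed by the problem data rather than by a designer. This leads to our question: *how fast is the protocol for a typical set of active agents?*

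Existing rate estimates do not answer it. General bounds for primal-dual dynamics (Qu & Li, 2019) cannot certify a time below order $1/\lambda$ here. Accelerated allocation methods use a momentum gain chosen from spectral information (Ghadimi, Shames, & Johansson, 2013; Doostmohammadian & Pequito, 2026). The closest mechanism we know is wave absorption at the end of a vehicle platoon (Martinec, Herman, Hurák, & Šebek, 2014). Localised damping has also been studied for oscillator lattices (Becker & Menegaki, 2020) and metric graphs (Ammari, Duca, Joly, & Le Balc'h, 2025).

We answer the question for all connected vertex-transitive graphs and rectangular grids of bounded degree, with strongly convex and smooth costs. This class contains rings, tori, bounded-degree Cayley graphs, and the path used in the simulations of Obando et al. (2017). For a uniformly random active set of size $pn\ge C\log n$, the settling time is $p/\lambda+1/p$ up to a polylogarithmic factor, with high probability. It has exact order $p/\lambda$ once $p\ge C\sqrt\lambda\log^2n$. At that threshold it is within $O(\log^2n)$ of the best time that any active set allows.

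The difficulty is that many modes of nearly equal frequency could combine into a wave that avoids every damper. We exclude this by showing that, on a vertex-transitive graph of bounded degree, the square root of the Laplacian has $O(1+n\delta+n\omega^2)$ eigenvalues within $\delta$ of $\omega$. The closest estimates we know count all eigenvalues below a level (Lyons & Oveis Gharan, 2018) or bound low multiplicities under volume doubling (Lee & Makarychev, 2008). Without a growth assumption, the former give only $O(1+n\delta+n\omega)$, which is too weak for our argument.

Section 2 collects the tools and Section 3 formulates the problem. Section 4 contains the main results. Sections 5 and 6 give a comparison and two applications, and Sections 7 and 8 discuss the scope of the results and conclude.

## 2. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes and degrees at most $\Delta$. Let $L$ be its Laplacian, $\lambda$ the smallest positive eigenvalue of $L$, and $S=L^{1/2}$, so that $\|S\|^2\le2\Delta$. The eigenvalues of $S$, counted with multiplicity, are called *frequencies*.

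We write $d$ for the graph distance, $D$ for the diameter, $B(Y,r)$ for the nodes within distance $r$ of a node or set $Y$, and $\partial U$ for the edges leaving $U$. The notation $a\lesssim b$, or $a=O(b)$, hides a constant that depends only on $\Delta$ and, where costs are involved, on the numbers $m,M$ of Assumption 3.1. We write $a\asymp b$ when $a\lesssim b\lesssim a$.

The graph is *vertex-transitive* if its automorphism group $\Gamma$ acts transitively on $\mathcal V$. In that case $\beta(r)=|B(x,r)|$ does not depend on $x$, and $\mathbb E_g$ denotes the average over $\Gamma$. A *grid* is a Cartesian product of one or more paths.

The next lemma collects known averaging arguments (cf. Babai & Szegedy, 1992; Lyons & Oveis Gharan, 2018).

**Lemma 2.1:** *Let $\mathcal G$ be vertex-transitive.*

*(a) For all nodes $x,y$ and vectors $f$, $\mathbb E_g|f(gx)-f(gy)|^2\le2d(x,y)^2|Sf|^2/n$. In particular, $\lambda\ge D^{-2}$.*

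*(b) For $\omega>0$, at most $2n/\beta(1/(2\omega))$ frequencies lie in $[0,\omega]$.*

*(c) Let $Y\subseteq U\subseteq\mathcal V$. The number of pairs $(y,z)$ with $y\in Y$, $z\notin U$ and $d(y,z)\le r$ is at most $r\beta(r)$ times the number of edges of $\partial U$ inside $B(Y,r)$.*

**Proof:** (a) For adjacent $x,y$, the average is at most $\mathbb E_g\sum_{z\sim gx}|f(gx)-f(z)|^2=2|Sf|^2/n$. For general $x,y$, apply Minkowski's inequality along a geodesic. Averaging over $y$ gives the bound on $\lambda$.

(b) Let $\Pi$ be the spectral projector for $[0,\omega]$, of rank $N$. It is $\Gamma$-invariant, so $\Pi_{xx}=N/n$. Summing (a) over an orthonormal basis of its range gives $\Pi_{xy}\ge(1-d(x,y)^2\omega^2)N/n$. Hence
$$N/n=\sum_y\Pi_{xy}^2\ge\tfrac9{16}\,\beta(1/(2\omega))\,(N/n)^2.$$

(c) Join each ordered pair at distance at most $r$ by a uniformly random geodesic. The expected number of these geodesics leaving a node is the same for all nodes, so it is at most $r\beta(r)$. The geodesic of each counted pair exits $U$ through an edge inside $B(Y,r)$. ∎

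We also use two published results.

**Theorem 2.1** (adapted from Wei, 2021, Theorem 1.3): *Let $K$ be a matrix with $K+K^*\preceq0$, and let $\Psi=\inf\{|(\mathrm i\omega-K)w|:\omega\in\mathbb R,\ |w|=1\}$. Then $\|e^{tK}\|\le e^{\pi/2-t\Psi}$ for $t\ge0$.*

**Theorem 2.2** (adapted from Tropp, 2011, Theorem 2.2): *Let $Z$ be the sum of a uniform sample of fixed size, drawn without replacement from a finite family of positive semidefinite $N\times N$ matrices of norm at most $b$. If $\mathbb EZ=I$, then $\frac34I\preceq Z\preceq\frac54I$ with probability at least $1-2Ne^{-1/(48b)}$.*

## 3. Problem statement

The agents minimise $\sum_i\phi_i(x_i)$ subject to $\sum_ix_i=X$ and $x_i\ge\underline x_i$.

**Assumption 3.1:** Each $\phi_i$ is $m$-strongly convex, with $m>0$, and $\phi_i'$ is $M$-Lipschitz.

This assumption holds throughout. Let $A\ne\emptyset$ be the set of active nodes, and put $k=|A|$ and $p=k/n$. Let $Q$ be the coordinate projector onto $A$, and let $P=I-Q$. The protocol of Obando et al. (2017, Equation (7)) is
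$$
\dot x=-Ly,\qquad y_i=\phi_i'(x_i)+\hat x_i,\qquad \dot{\hat x}_i=x_i-\underline x_i+\dot x_i\quad(i\notin A),\tag{1}
$$
with $\hat x_i=0$ on $A$ and $\sum_ix_i(0)=X$. Its equilibrium $(x^*,\hat x^*)$ solves the allocation problem in which passive nodes are fixed at their bounds and active nodes are free. Their Algorithm 1 runs (1) repeatedly, making passive each node that ends below its bound.

Put $e=x-x^*$ and $z=P(\hat x-\hat x^*-e)$, and write $e=Sq$ with $q\perp\mathbf 1$. Then (1) becomes
$$
\dot q=-S(h(e)+z),\qquad\dot z=Pe,\tag{2}
$$
where $h_i(s)=\phi_i'(x_i^*+s)-\phi_i'(x_i^*)+P_{ii}s$. With $m_0=\min(m,1)$ and $M_0=M+1$, the state $w=(q,z)$ satisfies
$$
\tfrac{d}{dt}|w|^2=-2e^Th(e),\qquad m_0s^2\le sh_i(s)\le M_0s^2.\tag{3}
$$
The function $|w|^2/2$ is the Lyapunov function used by Obando et al. (2017).

The *settling time* $T$ is the least $t$ such that $|w(t)|\le|w(0)|/2$ for every initial state. Thus $|x(t)-x^*|\lesssim2^{-t/T}|w(0)|$. Our problem is to determine $T$ when $A$ is a uniformly random $k$-subset of $\mathcal V$. Section 6 shows that this is the distribution produced by exchangeable problem data.

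## 4. Settling time of the protocol

### 4.1 Settling time for a given active set

This subsection applies to every connected graph. On the state space $\mathbf 1^\perp\times\operatorname{range}P$, define
$$Kw=(-S(Sq+z),\,PSq),\qquad Gu=(Su,0).$$
Then $K+K^*=-2GG^*$, and (2) reads $\dot w=Kw+G(e-h(e))$.

An eigenvector of $K$ with imaginary eigenvalue would have $q=0$ and $Sz=0$. Since $z$ vanishes on $A$, this forces $z=0$. Hence the number $\Psi$ of Theorem 2.1 satisfies $0<\Psi\lesssim1$. Moreover, $|G^*w|^2=\operatorname{Re}\langle(\mathrm i\omega-K)^*w,w\rangle\le|(\mathrm i\omega-K)^*w|^2/\Psi$. Taking adjoints gives
$$
\|(\mathrm i\omega-K)^{-1}G\|^2\le1/\Psi.\tag{4}
$$

#### 4.1.1 Independence of the costs

We first remove the nonlinearity by a comparison of dampings, in the spirit of Haraux (1989).

**Lemma 4.1:** $T\asymp1/\Psi$. *If $A=\mathcal V$, then $T\asymp1/\lambda$.*

**Proof:** Let $w,\tilde w$ solve (2) from the same initial state, for two maps $h,\tilde h$ that satisfy the sector condition in (3). Then
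$$
0\le\tfrac12|w(t)-\tilde w(t)|^2\le\int_0^t\left(2M_0|e||\tilde e|-m_0|e|^2-m_0|\tilde e|^2\right).
$$
By the Cauchy–Schwarz inequality, $\int_0^t|e|^2\asymp\int_0^t|\tilde e|^2$. Hence, by (3), each system loses a fixed fraction of $|w|^2$ during the settling time of the other. Iterating shows that the two settling times are comparable.

Now take $\tilde h(e)=e$, with settling time $\tilde T$. Theorem 2.1 gives $\tilde T\lesssim1/\Psi$. Conversely, $1/\Psi\le\int_0^\infty\|e^{tK}\|dt\le2\tilde T$. If $A=\mathcal V$, this linear system is $\dot q=-Lq$. ∎

#### 4.1.2 A variational formula

A *test triple* consists of $\omega\ge0$ and real vectors $q\perp\mathbf 1$ and $y$ with $|q|^2+|y|^2=1$. Its residuals $r,f$ and its *value* $\eta$ are
$$
r=\omega q-Sy,\qquad f=\omega y-Sq,\qquad\eta=|r|+|Pf|+|Sq|^2+|Qy|^2.\tag{5}
$$
Both $\omega|q|^2$ and $\omega|Py|^2$ are at most $\sqrt\eta+\eta$, and $|Qy|^2\le\eta$. Therefore
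$$
\omega\le8\sqrt\eta\quad\text{whenever }\eta\le1/2.\tag{6}
$$
The next statement is a Hautus-type test (cf. Burq & Zworski, 2004).

**Proposition 4.1:** $1/T\asymp\inf\eta$, *where the infimum runs over all test triples.*

**Proof:** Choose $\omega$ and a complex unit vector $w=(\mathrm iq,z)$ that attain $\Psi$. Put $e=\mathrm iSq$ and $y=e+z$. The real and imaginary parts of $\langle(\mathrm i\omega-K)w,w\rangle$ give $|e|^2\le\Psi$ and $|\omega|\le\Psi+2\sqrt\Psi$. Furthermore,
$$(\mathrm i\omega-K)w=(-r,\ \mathrm i(Pf-\omega Pe)),\qquad Qy=Qe.$$
Thus all four terms of $\eta$ are $O(\Psi)$. Since $|z|\le|y|+\|S\||q|$, either the real or the imaginary part of $(q,y)$ has norm $\gtrsim1$. Normalise that part, and change the signs of $\omega$ and $q$ if $\omega<0$. This gives a test triple with $\eta\lesssim\Psi$.

Conversely, take a test triple with $\eta\le1/2$, and let $w=(\mathrm iq,Py)$. Then
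$$(\mathrm i\omega-K)w=(-r,\mathrm iPf)+G(\mathrm iSq-Qy).$$
By (4), $2^{-1/2}\le|w|\le\eta/\Psi+\sqrt{\eta/\Psi}$, so $\Psi\lesssim\eta$. For $\eta>1/2$ this follows from $\Psi\lesssim1$. Lemma 4.1 completes the proof. ∎

**Corollary 4.1:** *Let $s_A=\max_{|Sv|=1}\min_{c\in\mathbb R}|Q(v-c\mathbf 1)|^2$. For every active set,*
$$T\gtrsim1/p+\lambda^{-1/2}+s_A.$$

**Proof:** We use three triples with $\omega=0$. Taking $q=0$ and $y$ constant gives $\eta=p$. Taking $y=0$ and $Lq=\lambda q$ gives $\eta\le\sqrt\lambda+\lambda\lesssim\sqrt\lambda$. If $s_A>0$, let $v$ be a maximiser with zero mean on $A$. Its first-order condition is $Qv=s_ALv$, so $y=0$ and $q=Sv$ give $\eta=1/s_A$. ∎

#### 4.1.3 Discrete time

Upper bounds on $T$ also bound the number of communication rounds.

**Proposition 4.2:** *There are $\alpha_0,c>0$, depending only on $\Delta,m,M$, such that the explicit Euler iterates of (1) with step $0<\alpha\le\alpha_0$ satisfy $|w_j|\lesssim e^{-c\alpha j/T}|w_0|$.*

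**Proof:** Consider $\dot w=Kw+Gu$ with $u\in L^2$. Theorem 2.1, Equation (4) and Plancherel's identity give $\Psi\int_0^\infty|w|^2\le O(|w(0)|^2)+2\int_0^\infty|u|^2$. Define the available storage (Willems, 1972)
$$W_0(w(0))=\sup_u\int_0^\infty\left(\Psi|w|^2-3|u|^2\right).$$
The objective is quadratic and uniformly concave in $u$, so $W_0$ is a quadratic form with $0\le W_0(w)\lesssim|w|^2$. Concatenating inputs shows that $\nabla W_0\cdot(Kw+Gu)\le-\Psi|w|^2+3|u|^2$.

Along (2) we have $u=e-h(e)$, so $|u|\lesssim|e|$. Also, $\frac d{dt}z^Te\le O(|e|^2)-\frac12|Sz|^2$. For a small constant $\zeta>0$, the quadratic form $W=|w|^2+\zeta(W_0+z^Te)$ therefore satisfies
$$W\asymp|w|^2,\qquad-\dot W\gtrsim|e|^2+|Sz|^2+\Psi|w|^2.$$
Finally, $W(w+\alpha\dot w)=W(w)+\alpha\dot W+\alpha^2W(\dot w)$ and $|\dot w|^2\lesssim|e|^2+|Sz|^2$. For small $\alpha_0$, each step thus reduces $W$ by a fraction $\gtrsim\alpha\Psi$. ∎

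### 4.2 Low frequencies of vertex-transitive graphs

If balls grow at least quadratically, Lemma 2.1(b) shows that low frequencies are rare. Otherwise, the graph resembles a thick ring. Structure theorems of this kind are due to DeVos and Mohar (2011), Benjamini, Finucane, and Tessera (2017), and Tessera and Tointon (2021). We prove the quantitative form that we need. The proof borrows the uncrossing of small cuts from the first of these works, and the averaging of an approximate action from Kazhdan (1982).

On a circle $\mathbb R/\Lambda\mathbb Z$, we write $|\cdot|$ for the distance to zero.

**Lemma 4.2:** *There is $C_1=C_1(\Delta)$ with the following property. Let $\mathcal G$ be vertex-transitive, and let $\rho$ be a positive integer with $\beta(\rho)\le\rho^2/(8\Delta)$ and $D\ge C_1\rho$. Then there are $\Lambda>0$, a map $\chi:\mathcal V\to\mathbb R/\Lambda\mathbb Z$, a homomorphism $g\mapsto\varepsilon_g$ from $\Gamma$ to $\{\pm1\}$, and real numbers $a(x,y)$ for adjacent $x,y$, such that*
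$$
\chi(y)-\chi(x)\equiv a(x,y),\qquad|a(x,y)|\le35\rho,\qquad a(gx,gy)=\varepsilon_ga(x,y).
$$
*Moreover, $d(x,y)\lesssim\rho+|\chi(x)-\chi(y)|$ for all nodes $x,y$.*

**Proof:** Put $\kappa_0=2\Delta\beta(\rho)/\rho\le\rho/4$ and $R=1000\rho$. The hypothesis forces $\rho\ge4$. We establish five claims.

**P1:** *For every connected set $Y$ there is a set $U$ with $Y\subseteq U\subseteq B(Y,2\rho)$ and $|\partial U|\le\kappa_0$.*

For integers $0\le t\le\rho$, let $\kappa(t)$ be the least $|\partial W|$ over sets $W$ that contain a ball of radius $t$ and have diameter at most $2\rho$ in $\mathcal G$. This function is nondecreasing and takes nonnegative integer values. Concentric balls of radii $\lfloor\rho/2\rfloor,\dots,\rho$ have at most $\Delta\beta(\rho)$ boundary edges in total. Hence $\kappa(\lfloor\rho/2\rfloor)\le\kappa_0<\lfloor\rho/2\rfloor$, and so $\kappa(t)=\kappa(t+1)\le\kappa_0$ for some $t$.

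By transitivity, each node $x$ has a set $W_x\supseteq B(x,t+1)$ of diameter at most $2\rho$ with $|\partial W_x|=\kappa(t)$. Build $U=\bigcup_{x\in Y}W_x$ one node at a time, each new node $x$ being adjacent to an earlier one. The current union $U'$ then contains $B(x,t)$, so $|\partial(U'\cap W_x)|\ge\kappa(t)$. Submodularity of the edge boundary gives
$$|\partial(U'\cup W_x)|\le|\partial U'|+|\partial W_x|-|\partial(U'\cap W_x)|\le|\partial U'|.$$

**P2:** $\beta(R+2\rho)\lesssim\beta(\rho)$.

Apply P1 to a ball of radius $R+2\rho$, and put $r=3(R+4\rho)+1$. For large $C_1$, a ball of radius $r$ contains two disjoint balls of radius $R+4\rho$. Thus $|U|\le\beta(r)/2$. Lemma 2.1(c) gives $|U|\beta(r)/2\le r\beta(r)\kappa_0$, so $|U|\lesssim\beta(\rho)$.

**P3:** *Each node $x$ lies on a geodesic $Y_x$, extending at least $R$ on both sides of $x$, with $B(x,R)\subseteq B(Y_x,4\rho)$.*

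Take a geodesic $Y$ of length $D$, and apply P1 to $B(Y,\rho)$ to obtain $U$. Suppose that $x\in Y$ and that some $z\in B(x,R)$ has $d(z,Y)>4\rho$. Then $B(x,\rho)\subseteq U$, while $B(z,\rho)$ is disjoint from $U$. By Lemma 2.1(c) and P2, the number of edges of $\partial U$ inside $B(x,R+3\rho)$ is at least
$$\frac{\beta(\rho)^2}{(R+2\rho)\beta(R+2\rho)}\gtrsim\kappa_0.$$
Among nodes spaced $3R$ apart along $Y$, this can happen only $O(1)$ times. For large $C_1$, some node therefore satisfies P3, and by transitivity all nodes do.

For $y\in B(x,R)$, let $\ell_x(y)$ be the signed position on $Y_x$, measured from $x$, of a node nearest to $y$. For $y,z\in B(x,R)$ we have
$$
\big||\ell_x(y)-\ell_x(z)|-d(y,z)\big|\le8\rho,\qquad\big||\ell_x(y)|-d(x,y)\big|\le4\rho.\tag{7}
$$

**P4:** *There is an isometrically embedded cycle $Z$ with $\mathcal V=B(Z,17\rho)$.*

Fix a node $o$. Give weight $1$ to each directed edge inside $B(o,R)$ from $\{\ell_o\le0\}$ to $\{\ell_o>0\}$, weight $-1$ to its reverse, and weight $0$ to all other edges. By (7), edges of nonzero weight lie in $B(o,13\rho)$. Inside $B(o,R)$, the weights are the increments of the indicator of $\{\ell_o>0\}$. Hence every closed walk of length at most $R$ has total weight zero.

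Suppose that all closed walks had weight zero. The weights would then be the increments of a function on $\mathcal V$, and this function would differ at the nodes of $Y_o$ in positions $\pm R$. Take $z$ with $d(o,z)=D$. A geodesic from $z$ to one of those two nodes would have to meet $B(o,13\rho)$. Its length would be at least $D+R-26\rho>D$, which is impossible.

Let $Z$ be a shortest closed walk of nonzero weight, and let $\Lambda>R$ be its length. It is an isometric cycle, because a shortcut would split it into two shorter closed walks, one of nonzero weight.

If P4 fails, there are $z$ and $x\in Z$ with $d(z,Z)=d(z,x)=17\rho+1$, so $|\ell_x(z)|\le22\rho$. The arc of $Z$ of length $200\rho$ centred at $x$ is a geodesic. By (7), the values of $\ell_x$ at its ends have opposite signs and modulus at least $96\rho$, and consecutive values differ by at most $9\rho$. Some node $y$ of the arc thus has $|\ell_x(y)-\ell_x(z)|\le9\rho$. Then $d(y,z)\le17\rho$, a contradiction.

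Let $\psi(x)\in\mathbb R/\Lambda\mathbb Z$ be the position of a node of $Z$ nearest to $x$. The map $\psi$ changes distances by at most $34\rho$. In particular, $\Lambda/2\ge D-34\rho$, so we may take $\Lambda/\rho$ as large as needed. From now on, let $o\in Z$ satisfy $\psi(o)=0$.

**P5:** *There is a homomorphism $g\mapsto\varepsilon_g\in\{\pm1\}$ such that $\psi(gx)-\psi(go)=\varepsilon_g\psi(x)+O(\rho)$ for all $g$ and $x$.*

Comparing distances to $o$ gives this relation with a sign that may depend on $x$. Let $\varepsilon_g$ be the sign at the node of $Z$ in position $j=\lfloor\Lambda/4\rfloor$. If $x$ has the opposite sign, comparing distances to that node gives $|\psi(x)+j|=|\psi(x)-j|+O(\rho)$. Then $\psi(x)$ is within $O(\rho)$ of $0$ or $\Lambda/2$, where either sign is valid. Since $\Lambda/\rho$ is large, only one sign works for all $x$. Composing two automorphisms now shows that the signs multiply.

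To finish, let $[\cdot]$ denote the real representative of least modulus, and define
$$\chi(x)=\psi(x)+\mathbb E_g\big[\varepsilon_g(\psi(gx)-\psi(go))-\psi(x)\big],\qquad a(x,y)=\mathbb E_g\,\varepsilon_g\big[\psi(gy)-\psi(gx)\big].$$
All bracketed numbers are $O(\rho)$, so congruences between sums of a few of them are equalities. This gives $\chi(y)-\chi(x)\equiv a(x,y)$. The bound on $a$ follows from the distortion of $\psi$, and its equivariance from a change of variable in the average. The last assertion follows from $\chi=\psi+O(\rho)$. ∎

**Theorem 4.1:** *Let $\mathcal G$ be a connected vertex-transitive graph of degree at most $\Delta$. For all $\omega,\delta\ge0$, the number of frequencies in $[\omega-\delta,\omega+\delta]$ is $O(1+n\delta+n\omega^2)$.*

**Proof:** We may assume that $\delta\le1$. Let $\rho$ be the least positive integer with $\beta(\rho)\le\rho^2/(8\Delta)$, and let $c_1>0$ be a small constant. By minimality, $\beta(r)\gtrsim r^2$ for $r\le\rho/c_1$. If $\omega+\delta\ge c_1/\rho$, Lemma 2.1(b) bounds the count by $O(n(\omega+\delta)^2)$, which suffices.

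It remains to count frequencies below $c_1/\rho$. If $D<C_1\rho$, Lemma 2.1(a) shows that zero is the only one. Otherwise, Lemma 4.2 applies.

Let $\Gamma_+=\{g:\varepsilon_g=1\}$. By connectedness, each $g\in\Gamma_+$ satisfies $\chi(gx)=\chi(x)+\tau(g)$ for all $x$, where $\tau$ is a homomorphism. Its image consists of the multiples of $\Lambda/\nu$, for some integer $\nu\le n$. Its kernel $\Gamma_0$ is normal in $\Gamma$, and the orbits of $\Gamma_0$ have diameter $O(\rho)$.

If $f$ has zero mean on each $\Gamma_0$-orbit, normality and Lemma 2.1(a) give
$$2|f|^2/n=\mathbb E_{g'\in\Gamma_0}\mathbb E_g|f(go)-f(gg'o)|^2\lesssim\rho^2|Sf|^2/n.$$
Averaging over $\Gamma_0$ commutes with $L$. For small $c_1$, the eigenvectors to be counted are therefore $\Gamma_0$-invariant.

The complex $\Gamma_0$-invariant vectors split into the $L$-invariant spaces
$$\mathcal F_\xi=\{e^{\mathrm i\xi\chi}f:\ f\text{ is constant on }\Gamma_+\text{-orbits}\},\qquad\xi\in\tfrac{2\pi}\Lambda\mathbb Z,\quad-\tfrac{\pi\nu}\Lambda<\xi\le\tfrac{\pi\nu}\Lambda.$$
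The group $\Gamma_+$ has one orbit, or two of equal size. Let $J_1$ list the values $a(o,y)$ over the neighbours $y$ in the orbit of $o$, and let $J_2$ list the remaining values. Put
$$F_1=\sum_{a\in J_1}(1-\cos\xi a),\qquad F_2=\sum_{a,a'\in J_2}\big(1-\cos\xi(a-a')\big).$$

With one orbit, $L$ acts on $\mathcal F_\xi$ as the scalar $F_1$. With two, it acts as a Hermitian $2\times2$ matrix whose diagonal entries both equal $F_1+|J_2|$ and whose off-diagonal entry is $-\sum_{a\in J_2}e^{\mathrm i\xi a}$. The larger eigenvalue is then at least $|J_2|\ge1$. In both cases, the only relevant eigenvalue is
$$\theta(\xi)=F_1+|J_2|-\sqrt{|J_2|^2-F_2},$$
and it has an eigenvector $f$ whose entries all have modulus one.

Suppose first that $|\xi|>1/(70\rho)$. The sum $\sum_{y\sim x}|f(x)-f(y)|^2$ is constant on $\Gamma_+$-orbits, and its total over $x$ is $2\theta n$. Hence $f$ changes by at most $2\sqrt\theta$ across each edge. Since $|\xi|\Lambda/\nu\le\pi$, some multiple $t$ of $\Lambda/\nu$ satisfies $\pi/2\le|\xi|t\le\pi$. Choose $g\in\Gamma_+$ with $\tau(g)\equiv t$. Then $d(o,go)\lesssim\rho$ and $|f(go)-f(o)|\ge\sqrt2$. Thus $\sqrt\theta\gtrsim1/\rho$, and these $\xi$ do not contribute when $c_1$ is small.

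Now let $0<\xi\le1/(70\rho)$. Let $b$ run over the numbers $a$ and $a-a'$ that appear in $F_1$ and $F_2$, and put $\sigma^2=\sum b^2$. Each $b$ satisfies $|\xi b|\le1$. It is also a multiple of $\Lambda/\nu$, being congruent to a difference of values of $\chi$ on one $\Gamma_+$-orbit.

If $\sigma=0$, then $\theta$ vanishes identically, and only the simple frequency zero is counted. Otherwise $\sigma\ge\Lambda/n$. The formula for $\theta$ gives $\theta\le\sigma^2\xi^2/2$ and $\theta'\ge F_1'+F_2'/(2\Delta)\gtrsim\sigma^2\xi$. Therefore
$$(\sqrt\theta\,)'\gtrsim\sigma\ge\Lambda/n.$$
Admissible values of $\xi$ are $2\pi/\Lambda$ apart, so their frequencies are $\gtrsim1/n$ apart. Since $\theta$ is even, the interval contains $O(1+n\delta)$ of them. ∎

**Corollary 4.2:** *Let $\mathcal G$ be vertex-transitive or a grid, and let $\Pi$ be the spectral projector of $S$ for $[\omega-\delta,\omega+\delta]$. Then*
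$$
\Pi_{ii}\lesssim1/n+\delta+\omega^2\quad\text{for every node }i.\tag{8}
$$

**Proof:** In the transitive case, $\Pi_{ii}=\operatorname{rank}\Pi/n$. A grid with $j\le\Delta$ nontrivial factors has an orthonormal eigenbasis of products of cosines, whose squared entries are at most $2^j/n$. Its frequencies occur, with at least the same multiplicities, in the torus with doubled sides. Apply Theorem 4.1 to that torus. ∎

### 4.3 Settling time for a random active set

We can now state the main result.

**Theorem 4.2:** *Let Assumption 3.1 hold, and let $\mathcal G$ be a connected vertex-transitive graph or a grid, with degrees at most $\Delta$. There is $C_0=C_0(\Delta)$ such that, if $A$ is a uniformly random set of $k\ge C_0\log n$ nodes, then the following hold with probability at least $1-n^{-2}$:*
$$
\frac1p+\frac1{\sqrt\lambda}\ \lesssim\ T\ \lesssim\ \frac p\lambda+\frac{\log^4n}p,\tag{9}
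$$
$$
T\gtrsim\frac p\lambda\quad\text{if }p\ge C_0\lambda\log n.\tag{10}
$$
*In particular, $T$ equals $p/\lambda+1/p$ up to a polylogarithmic factor in $n$, and $T\asymp p/\lambda$ if $p\ge C_0\sqrt\lambda\log^2n$.*

**Proof:** Put $\vartheta=c_0/\log^2n$, $\delta=\vartheta p$ and $H_\omega=|S-\omega I|$, the matrix absolute value. We choose $c_0$ small and then $C_0$ large, which also forces $n$ to be large. We establish three claims.

**P1:** *With probability at least $1-2n^{-4}$,*
$$
\tfrac12(H_\omega+\delta I)\preceq H_\omega+\vartheta Q\preceq2(H_\omega+\delta I)\quad\text{for all }0\le\omega\le\sqrt\delta.\tag{11}
$$

Fix such an $\omega$, and let $N=H_\omega+\delta I$. Group the frequencies dyadically by their distance to $\omega$. Then (8) gives
$$\vartheta(N^{-1})_{ii}\lesssim\vartheta\left(\frac{1/n+\omega^2}\delta+\log\frac2\delta\right)\lesssim\frac1k+\vartheta\log\frac{2n}\vartheta.$$
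Let $E_i$ be the projector onto coordinate $i$. By the choice of constants, the matrices $N^{-1/2}(H_\omega/k+\vartheta E_i)N^{-1/2}$ have norm at most $1/(300\log n)$. Their sum over $A$ has mean $I$. Theorem 2.2 gives $\frac34N\preceq H_\omega+\vartheta Q\preceq\frac54N$, except with probability at most $2n^{-5}$.

Take a union bound over a $\delta/10$-net of $[0,\sqrt\delta]$, which needs at most $n$ points. Since $\|H_\omega-H_{\omega'}\|\le|\omega-\omega'|$, we obtain (11).

Assume (11) from now on, and put $\Theta=p/\lambda+1/(\vartheta^2p)$. Suppose that a test triple has value $\eta\le\zeta/\Theta$, where $\zeta$ is a small constant. Then $\eta\le\zeta\vartheta\delta$. By (5) and (6), $\omega\le\sqrt\delta$ and $|Qf|\le2\sqrt\eta$.

**P2:** $|y|^2\lesssim\sqrt\zeta$.

The vectors $y_\pm=y\pm q$ have norm at most $\sqrt2$ and satisfy
$$(\omega-S)y_+=f+r,\qquad(\omega+S)y_-=f-r.$$
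Let $\Sigma$ be the sign of $\omega I-S$, taken as $+1$ on its kernel. This matrix is orthogonal and commutes with $H_\omega$. Put $\mu_\pm=y_\pm^TH_\omega y_\pm$. Since $H_\omega\preceq\omega I+S$,
$$\mu_+=(\Sigma y_+)^T(f+r),\qquad\mu_-\le y_-^T(f-r).$$
The upper bound in (11) gives $|Q\Sigma y_+|^2\lesssim(\mu_++\delta)/\vartheta$ and $|Qy_-|^2\lesssim(\mu_-+\delta)/\vartheta$. Splitting $f=Pf+Qf$, we find
$$\mu_\pm\lesssim\eta+\sqrt{\eta(\mu_\pm+\delta)/\vartheta}\le\zeta\delta+\sqrt{\zeta\delta(\mu_\pm+\delta)}.$$
Hence $\mu_\pm\lesssim\sqrt\zeta\,\delta$. As $y=(y_++y_-)/2$, the lower bound in (11) yields
$$\tfrac12\delta|y|^2\le y^TH_\omega y+\vartheta|Qy|^2\lesssim\sqrt\zeta\,\delta.$$

**P3:** $|q|^2\lesssim\sqrt\zeta$.

From (5), $\omega(|q|^2-|y|^2)=q^Tr-y^Tf\le4\eta$. For small $\zeta$, P2 gives $|q|^2-|y|^2\ge1/2$. Thus $\omega\le8\eta$ and $|PSq|\le9\eta$.

Write $q=Sv$ with $v\perp\mathbf 1$. Then $|v|^2\le1/\lambda$ and $v^TSv\le\lambda^{-1/2}$. Equation (11) at frequency zero gives
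$$|Qv|^2\le\frac2{\vartheta\sqrt\lambda}+\frac{2p}\lambda\le3\Theta,$$
because $2/(\vartheta\sqrt\lambda)\le\Theta$ by the arithmetic–geometric mean inequality. The same inequality shows that $|v|\le\Theta$. Therefore
$$|q|^2=v^TSq\le|Qv|\sqrt\eta+9\eta|v|\le\sqrt{3\zeta}+9\zeta.$$

For small $\zeta$, P2 and P3 contradict $|q|^2+|y|^2=1$. Every test triple thus has $\eta\gtrsim1/\Theta$, and Proposition 4.1 gives the upper bound in (9). The lower bound is Corollary 4.1.

To prove (10), let $u$ be a unit eigenvector of $L$ for $\lambda$. By (8), $u_i^2\lesssim1/n+\lambda$. Put $v_i=(n^{-1/2},u_i)^T$. The matrices $v_iv_i^T/p$ have norm $O(1/k+\lambda/p)$, which is at most $1/(300\log n)$ for large $C_0$. Their sum over $A$ has mean $I$. By Theorem 2.2, except with probability at most $4n^{-6}$, we have $|Q(u-c\mathbf 1)|^2\ge3p/4$ for all $c$. Then $s_A\ge3p/(4\lambda)$, and Corollary 4.1 gives (10).

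Finally, if the condition in (10) fails, then $p/\lambda\lesssim\log n$, so (9) alone gives the polylogarithmic estimate. If $p\ge C_0\sqrt\lambda\log^2n$, the condition holds and $p/\lambda$ dominates the upper bound in (9). ∎

## 5. Comparison with other techniques

System (2) is a primal-dual gradient flow for the constraint $PSq=0$. Its primal objective has strong convexity modulus of order $\lambda$. The rate in Qu and Li (2019, Theorem 1) is at most a quarter of that modulus, so it cannot detect any acceleration.

On the networks of Theorem 4.2, suppose that $C_0\sqrt\lambda\log^2n\le1$ and take $k=\lceil C_0n\sqrt\lambda\log^2n\rceil$. With high probability,
$$T\asymp\lambda^{-1/2}\log^2n.$$
By Corollary 4.1, no active set of any size improves on this by more than $O(\log^2n)$.

Tuned momentum attains order $\lambda^{-1/2}$ for quadratic costs without lower bounds (Ghadimi et al., 2013), and we do not improve on that order. The difference is that (1) has unit gains and, by Proposition 4.2, a step size that requires no spectral information. In exchange, its acceleration depends on the density $p$ supplied by the problem.

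## 6. Applications

### 6.1 Allocation with exchangeable data

Suppose that the pairs $(\phi_i,\underline x_i)$ are exchangeable, and that almost surely they satisfy Assumption 3.1 and define a feasible problem. Run Algorithm 1 of Obando et al. (2017) under their Assumption 4.2, which says that each iteration classifies the nodes as its exact steady state would.

These steady states do not depend on the graph, and permuting the data permutes them. Conditionally on its size, each active set is therefore uniform. On a vertex-transitive graph or a grid, a union bound over the at most $n$ iterations shows that, with probability at least $1-1/n$, the estimates (9) and (10) hold in every iteration that has at least $C_0\log n$ active nodes.

### 6.2 Projection onto the simplex

Take $\phi_i(x_i)=(x_i-\xi_i)^2$, $\underline x_i=0$ and $X=1$, with the $\xi_i$ independent and uniform on $[0,1]$. The solution has the form $x_i^*=(\xi_i-t)_+$.

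For fixed $a>0$, Chebyshev's inequality shows that $\sum_i(\xi_i-1+a/\sqrt n)_+\to a^2/2$ in probability, and that this sum has $(a+o(1))\sqrt n$ positive terms. Hence the last iteration has $k=(1+o(1))\sqrt{2n}$ in probability. Lemma 4.1 and Theorem 4.2 give the following orders of $T$, with probability tending to one.

| Network | All nodes active | Last iteration |
|---|---|---|
| Path or ring | $n^2$ | $n^{3/2}$ |
| Square grid | $n$ | between $\sqrt n$ and $\sqrt n\log^4n$ |
| Cubic grid | $n^{2/3}$ | between $\sqrt n$ and $\sqrt n\log^4n$ |
| Vertex-transitive expander | $1$ | between $\sqrt n$ and $\sqrt n\log^4n$ |

On the square grid, the last iteration settles in a time equal to the diameter, up to logarithms. On an expander, the same constraints slow the protocol down.

## 7. Discussion

The proof of Theorem 4.2 uses symmetry only through (8), but some such hypothesis is necessary. Take a path of $j$ nodes, and join each of them to the midpoint of its own path of $2j+1$ nodes. This tree has $n\asymp j^2$ and $\lambda\ge1/(nD)\gtrsim j^{-3}$. For $k=\lceil\sqrt j\,\rceil$, we get $p/\lambda+1/p\lesssim j^{3/2}$.

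However, for large $j$ some attached path contains no active node. Its lowest odd mode, extended by zero, is a unit eigenvector $u$ of $L$ with frequency $\omega\asymp1/j$. The triple $(\omega,u/\sqrt2,u/\sqrt2)$ has value $\omega^2/2$. Thus $T\gtrsim j^2$, and the upper bound in (9) fails.

Our estimates concern each run of (1). The first iteration of Algorithm 1 has no passive nodes, so its settling time remains of order $1/\lambda$. The last iteration is the only one that must be lengthened when higher accuracy is required, so its settling time governs the cost of each additional digit. We do not claim that the exponent of the logarithm in (9) is optimal.

## 8. Conclusions

For strongly convex and smooth costs on bounded-degree vertex-transitive graphs and grids, a uniformly random set of $pn\ge C_0\log n$ active agents gives a settling time of $p/\lambda+1/p$, up to polylogarithmic factors and with high probability. Up to these factors, binding lower bounds help when $\lambda\ll p\ll1$, hurt when $p\ll\lambda$, and give the full square-root acceleration at $p\approx\sqrt\lambda$. Two questions remain open: the sharp logarithmic factor, and whether a protocol that switches the status of its agents continuously can keep this acceleration from every initial state.
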